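\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,mathtools,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\nrm}{nrm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\amp}{amp}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Feature Learning by Activation-Informed Zeroth-Order Training:
A Query Separation for Wide Networks and Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
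\maketitle

\begin{abstract}
Activation-informed zeroth-order (ZO) methods such as PAMS shape their
Gaussian perturbations with forward-pass statistics. We show that this
geometry can decide whether a network learns features. We study
RMS-normalized networks of fixed depth and width $n\ge d^4$, with a smooth
activation and Gaussian or zero initial weights. The target is a polynomial
in a fixed number of projections of a $d$-dimensional Gaussian input,
orthogonal to all polynomials of degree below $k$. First, suppose the
perturbations are isotropic on the output side and amplify no input direction
by more than a factor $\kappa$. Then a method that combines them according to
its loss values needs $\min\{d^k,n^{1/3}\}/(\kappa\log d)^{O(1)}$ bits of
feedback to lower the risk by one percent. This holds for all step sizes and
batch sizes, and for adaptive geometries that know the target or attenuate
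$\sqrt d$ directions arbitrarily. Second, with two hidden layers, a layer-wise
schedule of the undamped PAMS preconditioner with exact eigenpairs reaches any
fixed accuracy from $d\log^{O(1)}d$ loss evaluations and samples, at every
such width. This requires a second-moment condition, which all targets of pure
Hermite degree $k$ satisfy. For these targets and $n\ge d^{3k+1}$, the query
exponent thus drops from $k$ to $1$. The features are learned by the noise of
the ZO update, through the dependence of the geometry on the current batch.
\end{abstract}

\begin{IEEEkeywords}
Zeroth-Order Optimization, Feature Learning, Query Complexity
\end{IEEEkeywords}

\section{Introduction}
Zeroth-order (ZO) methods train a network from loss values alone.
\textsc{MeZO}~\cite{mezo} does so with isotropic Gaussian perturbations, and a
recent family of methods replaces isotropy by a covariance computed from the
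activations. Its members disagree on how to use them.
\textsc{AGZO}~\cite{agzo} concentrates the perturbation on the dominant
activation subspace, whereas PAMS, due to Ragu Chanthar, Srivastava and
Lee~\cite{pams}, is designed to attenuate dominant directions. The available
guarantees concern gradient alignment, variance and stationarity. In the
convergence bound for PAMS the geometry appears only as a cost. The bound
worsens with the condition number of the preconditioner, and computing the
geometry from the loss batch adds a residual that need not vanish.

Such guarantees do not say whether the trained network acquires a new
representation. The standard test is a degree-$k$ polynomial of a few hidden
directions in $\R^d$. Rotation-invariant kernels need about $d^k$ samples for
it~\cite{gmmm}, while networks trained by backpropagation can find the
directions from about $d$ samples~\cite{losw,zwfl}. We therefore ask: can a
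wide network learn features from a number of loss evaluations that does not
grow with its width, and which perturbation geometries allow this?

We answer this question for RMS-normalized networks with a smooth activation,
fixed depth, width $n\ge d^4$, Gaussian inputs, and Gaussian or zero initial
weights. The relevant quantity is the \emph{amplification} $\kappa$ of the
geometry. It is the condition number of the input-side covariance after its
$\lfloor\sqrt d\rfloor$ smallest eigenvalues are discarded. Our results are the
following.
\begin{enumerate}[leftmargin=*]
\item \textbf{A kernel barrier for bounded amplification.} Let the target be
orthogonal to all polynomials of degree below $k$. Every ZO method whose weights
are combinations of output-isotropic Gaussian perturbations
(Definition~\ref{def:method}) needs
$\min\{d^k,n^{1/3}\}/(\kappa\log d)^{O(1)}$ bits of loss feedback
(Theorem~\ref{thm:lower}). All layers may be trained, the weights may move
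arbitrarily far, and the geometry may depend on the target. This covers
\textsc{MeZO}, and PAMS with constant damping and rank at most $\sqrt d$. The
exponent $k$ is sharp (Proposition~\ref{prop:sharp}).
\item \textbf{Feature learning at a width-independent cost.} With two hidden
layers, a layer-wise schedule of the undamped PAMS preconditioner, computed from
exact batch eigenpairs, reaches any fixed accuracy with $d\log^{O(1)}d$ loss
evaluations of $O(\log d)$ bits each (Theorem~\ref{thm:upper}). The target must
satisfy a second-moment condition. It holds for every target of pure Hermite
degree and, with a suitable power loss, for every nonconstant single-index
polynomial.
\item \textbf{A role for the current batch.} When the geometry is computed from
the sample that supplies the loss, the accumulated ZO noise has a covariance
spike along the hidden directions. The next layer finds this spike in its
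activation spectrum and amplifies it by whitening. Thus the two quantities that
are costs in~\cite{pams}, anisotropy and covariance--batch dependence, drive the
learning here.
\end{enumerate}

\section{Related Work}
Malladi et al.~\cite{mezo} explained the success of \textsc{MeZO} through the
effective rank of the Hessian. Zhang et al.~\cite{nzk} and Li et
al.~\cite{zokernel} described ZO dynamics through tangent kernels. Lower bounds
for ZO optimization, from Duchi et al.~\cite{duchi} to Zhang et
al.~\cite{exact}, construct worst-case objectives and apply to all algorithms.
Our lower bound instead fixes a network and a target, and restricts the form of
the weights. It does not assume that the network can be linearized.

Lin et al.~\cite{agzo} proved that activation-guided perturbations improve
gradient alignment under a spectral condition. Dong et al.~\cite{zoact} and Xie
et al.~\cite{aimzo} studied frozen and maintained activation subspaces.
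H\"ubotter et al.~\cite{szo} used powers of the activation second moment, and
noted that single-sample geometry amounts to node perturbation. PAMS~\cite{pams}
introduced the low-rank preconditioner that we use, and identified its effect on
the \emph{mean} update. We use its effect on the \emph{second moment}. We know
of no earlier result in which activation geometry changes the exponent of the
cost of learning a target.

On the learning side, Yehudai and Shamir~\cite{ys} and Ghorbani et
al.~\cite{gmmm} established the limits of fixed random features. Alexander et
al.~\cite{gc} showed that guess-and-check deteriorates with width in matrix
factorization. Rubin et al.~\cite{rubin} used scaling arguments for the
probability that a random network aligns with a target. Our lower bound
estimates a probability of this kind rigorously, with adaptively chosen layer
covariances. Damian et al.~\cite{dls} proved feature learning for layer-wise
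gradient descent, and Lee et al.~\cite{losw} and Zhang et al.~\cite{zwfl}
reached nearly linear sample size. We borrow the layer-wise schedule from this
literature. The spiked matrix in our upper bound is the one behind spectral
estimators such as that of Chen and Meka~\cite{cm}. Here it is formed implicitly
by the ZO updates.

\section{Preliminaries}
\subsection{Problem Setup and Notation}
Let $x\sim\mathcal N(0,I_d)$, $z=\Theta\T x$ and $y=g(z)$. Here
$\Theta\in\R^{d\times s}$ has orthonormal columns and $g$ is a fixed polynomial
with $\E y^2=1$. We say that $g$ has \emph{order at least $k$} if
$\E[g(z)p(z)]=0$ for every polynomial $p$ of degree below $k$. It has \emph{pure
degree $k$} if in addition $\deg g=k$; an example is $z_1z_2\cdots z_k$. The risk
is $\mathcal R(f)=\E(f(x)-y)^2$, so $\mathcal R(0)=1$.

Write $\nrm(w)=w/\norm w$, with $\nrm(0)=0$, and $\hat x=\nrm(x)$. The network
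has $L$ hidden layers of width $n$, each consisting of a linear map, RMS
normalization and an entrywise activation $\sigma$:
\begin{equation}\label{eq:net}
a_0=d^{-1/2}\hat x,\qquad a_l=\Phi(W_la_{l-1}),\qquad f=W_{L+1}a_L,\qquad
\Phi(w)=n^{-1/2}\sigma\big(\sqrt n\,\nrm(w)\big).
\end{equation}
Rescaling $a_0$ or a hidden weight matrix by a positive number does not change
$f$.

Constants $c,C>0$ may depend on $g,\sigma,L,k$ and on the loss exponent $q$
below, but not on $d,n,\Theta,\kappa$. Asymptotic notation refers to
$d\to\infty$ and is uniform in $n\ge d^4$ and $\Theta$. Matrices and operators
carry the operator norm, and functions of $x$ the $L^2$ norm. A kernel is
identified with its integral operator on $L^2$, and
$\K_l(x,x')=a_l(x)\cdot a_l(x')$.

\subsection{Concentration and Perturbation Tools}
Besides the scalar Bernstein inequality and Gaussian norm bounds~\cite{hdp}, we
use four standard facts.
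\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item If $F$ is $\Lambda$-Lipschitz on $S^{d-1}$ or on $S^{d-1}\times S^{d-1}$,
then $\Pp(|F-\E F|>t)\le Ce^{-cdt^2/\Lambda^2}$ under the uniform
measure~\cite{hdp}.
\item If $X_t\succeq0$ are independent $d\times d$ matrices with
$\norm{X_t}\le A$ and $\norm{\sum\E X_t}\le\mu$, then
$\Pp(\norm{\sum(X_t-\E X_t)}\ge u)\le2d\exp(-u^2/(2A(\mu+u/3)))$~\cite{tropp}.
\item If $v_1,\dots,v_b$ are i.i.d.\ vectors of any dimension with
$\norm{v_i}^2\le A$ and $\norm{\E v_1v_1\T}\le1$, then for $u\le1$,
$\Pp(\norm{b^{-1}\sum v_iv_i\T-\E v_1v_1\T}\ge u)\le(2b)^2e^{-bu^2/(24A)}$~\cite{oliveira}.
\item A self-adjoint perturbation of norm $u$ moves each eigenvalue by at most
$u$. If the gap after the $r$th eigenvalue is $\gamma\ge4u$, it moves the
projector onto the leading $r$-dimensional eigenspace by at most
$Cu/\gamma$~\cite{dk}.
\end{enumerate}
We also use $\norm{\nrm(w)-\nrm(w')}\le2\norm{w-w'}/\norm w$ without comment.

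\section{Activation-Informed Zeroth-Order Training}
\subsection{Perturbation Geometries and Their Amplification}
Let $(U,\Lambda)$ be the leading $r$ eigenpairs of the second moment of a
layer's input activations. PAMS perturbs that layer by $\Delta=RP^{1/2}$, where
$R$ is standard Gaussian and, up to a trace normalization,
\begin{equation}\label{eq:pams}
P=U(\Lambda+\rho I)^{-\alpha}U\T+(I-UU\T).
\end{equation}
It then adds to the weights a multiple of $\Delta$ determined by two loss
values. The following class keeps only this structure.

\begin{definition}\label{def:method}
Let $R_{t,l}$ be finitely many independent standard Gaussian matrices, with
$R_{t,l}$ of the shape of $W_l$. Let $\omega$ be independent of them; it contains
the data and all other randomness. Let the transcript $\tau\in\{0,1\}^B$ be any
function of $\omega$ and all the $R_{t,l}$. A \emph{$B$-bit Gaussian ZO method}
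outputs
\[
W_l=\sum_tc_{t,l}R_{t,l}P_{t,l}^{1/2},\qquad l=1,\dots,L+1,
\]
where $c_{t,l}\in\R$ and $P_{t,l}\succ0$ are measurable functions of $\tau$,
$\omega$ and the matrices $R_{t',j}$ with $j<l$. These functions may depend on
$g$ and $\Theta$. Let $\amp(P)$ be the ratio of the largest eigenvalue of $P$ to
its $(\lfloor\sqrt d\rfloor+1)$th smallest. The method has \emph{amplification at
most $\kappa$} if $\amp(P_{t,l})\le\kappa$ for all $t,l$, almost surely.
\end{definition}

A run with $T$ loss evaluations of $p$ bits each has $B=pT$, and a Gaussian
initialization is one term of the sum. Step-size rules, momentum and weight decay
affect only the coefficients. The inputs of layer $l$ depend only on the data and
the lower layers. Hence any geometry computed from past or current input
activations is allowed, including the streaming tracker of~\cite{pams}.
\textsc{MeZO} has $\kappa=1$. If $r\le\sqrt d$, then~\eqref{eq:pams} has
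$\kappa\le\max\{1,\rho^{-\alpha}\}$, and it has $\kappa=1$ whenever it attenuates
all retained directions, however strongly.

\subsection{A Layer-Wise Schedule}
Algorithm~\ref{alg} uses~\eqref{eq:pams} with $\alpha=1$ and $\rho=0$. At the
activation scale of~\eqref{eq:net}, the informative eigenvalues are of order
$1/d$, so the preconditioner amplifies them by a factor of order $d$. We absorb
the trace normalization into the radius and step size. Loss values are rounded to
multiples of $d^{-6}$ and clipped at $d$, so each has $O(\log d)$ bits. The
algorithm has the form required by Definition~\ref{def:method}.

\begin{algorithm}[t]
\caption{Layer-wise PAMS for two hidden layers}\label{alg}
\DontPrintSemicolon
\KwIn{number of hidden directions $s$, loss exponent $q$, step counts $T_1,T_3$}
\textsc{Probe}$(l,r,b,j)$: draw $b$ fresh samples. Form $P$
by~\eqref{eq:pams}, with $\alpha=1$ and $\rho=0$, from the leading $r$ eigenpairs
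of their second moment of $a_{l-1}$ (take $P=I$ if $r=0$ or $\Lambda$ is
singular). Draw $\Delta=RP^{1/2}$. Evaluate the mean of $(f-y)^{2j}/(2j)$ on the
same samples at $W_l\pm\Delta/2$. Return $\Delta$ and $D=\ell^+-\ell^-$\;
$W_1\gets0$; draw $W_2$ and $v_0\in\R^n$ standard Gaussian; $W_3\gets d^{-3}v_0\T$\;
\textbf{Phase I:} repeat $T_1$ times: $(\Delta,D)\gets$ \textsc{Probe}$(1,1,1,q)$;
$W_1\gets W_1-n^{-2}D\Delta$\;
\textbf{Phase II:} $W_2\gets0$; $(\Delta,D)\gets$ \textsc{Probe}$(2,s+1,T_1,1)$;
$W_2\gets-\operatorname{sign}(D)\Delta$, with $\operatorname{sign}(0)=1$\;
\textbf{Phase III:} $W_3\gets0$; repeat $T_3$ times:
$(\Delta,D)\gets$ \textsc{Probe}$(3,0,1,1)$; $W_3\gets W_3-T_3^{-2/3}D\Delta$\;
\end{algorithm}

In Phase I the geometry is $P(x)=I+(d-1)\hat x\hat x\T$. We will show that $D^2$
is essentially $Y=y^{4q-2}$ times a factor independent of the sample. The
accumulated noise covariance is therefore governed by $\E[YP(x)]$.

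\begin{lemma}[Current-batch geometry creates a spike]\label{lem:spike}
Let $\Gamma_q=\E[Y(zz\T-I_s)]$. Then
\[
\E[YP(x)]=2\E[Y]\,I+\Theta\Gamma_q\Theta\T+O(d^{-1/2}).
\]
Moreover, $\Gamma_q\succ0$ if (i) $q=1$, and $g$ has pure degree and is constant
along no direction; or (ii) $s=1$, $g$ is nonconstant, and $q$ is large enough.
\end{lemma}
\begin{proof}
Since $x-\Theta z$ is independent of $z$, we have
$\E[Yxx\T]=\E[Y]I+\Theta\Gamma_q\Theta\T$. Also $(d-1)/\norm x^2-1$ has $L^2$
norm $O(d^{-1/2})$. H\"older's inequality, applied to each quadratic form, gives
the first claim. In case (i), Gaussian integration by parts gives
$\Gamma_1=2\E[\nabla g\nabla g\T]+2\E[g\nabla^2g]$. The last term vanishes because
$\nabla^2g$ has lower degree than $g$. In case (ii), let $A=\max_{|z|\le1}|g|$ and
choose an interval $J\subset[2,\infty)$ on which $|g|\ge2A$. Then
$\Gamma_q\ge3(2A)^{4q-2}\Pp(z\in J)-A^{4q-2}$, which is positive for large $q$.
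\end{proof}

Directions along which $g$ is constant can be removed by lowering $s$, so case (i)
covers every target of pure degree. If $P$ were computed from an independent
sample, $\E[YP]$ would be a multiple of the identity.

\section{Query Complexity Analysis}
We state the lemmas with their main ideas and prove the theorems from them. The
remaining proofs are in Appendix~\ref{app}. We assume the following throughout.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item \textbf{Smooth activation.} The function $\sigma$ is smooth and is not a
polynomial, and each of its derivatives of order at least one is bounded. For
standard Gaussian $Z$, $\E\sigma(Z)\ne0$ and $\E\sigma'(Z)\ne0$. GELU, SiLU and
softplus qualify.
\item \textbf{Wide layers.} The depth $L$ is fixed, $n\ge d^4$, and $d$ is
sufficiently large.
\end{enumerate}
Let $\varphi(t)=\E\sigma(Z)\sigma(Z')=\sum_j\beta_jt^j$ be the dual
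kernel~\cite{dfs}, where $Z,Z'$ are standard Gaussians with correlation $t$. The
$\beta_j$ are the squared Hermite coefficients of $\sigma$. By (A1),
$\beta_0,\beta_1>0$, infinitely many $\beta_j$ are positive, $\varphi$ is
Lipschitz, and
\begin{equation}\label{eq:phi}
\varphi(1)-\varphi(t)\ge\beta_1(1-t),\qquad -1\le t\le 1.
\end{equation}
Moreover, $\norm{\Phi(w)}\le C$, and $\Phi(w)$ is a $C$-Lipschitz function of
$\nrm(w)$. Put $m=n^{1/3}$.

\begin{lemma}[One Gaussian layer]\label{lem:layer}
Let $G\in\R^{n\times p}$ be standard Gaussian, with $p\le n$. Let $\mathcal U$ be
a fixed set of unit vectors that has a $1/n$-net of size at most $e^m$. With
probability at least $1-e^{-m}$, we have $\norm G\le3\sqrt n$ and, for all
$u,u'\in\mathcal U\cup(-\mathcal U)$,
\[
\big|\norm{Gu}/\sqrt n-1\big|\le\delta,\qquad
\big|\Phi(Gu)\cdot\Phi(Gu')-\varphi(u\cdot u')\big|\le\delta,\qquad\delta:=C/m.
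\]
\end{lemma}
\begin{proof}
The norm bound fails with probability at most $e^{-n/2}$. Both $\norm{Gu}^2/n$ and
$\sigma(Gu)\cdot\sigma(Gu')/n$ are means of $n$ independent subexponential
variables. By Bernstein's inequality, each deviates by more than $C/m$ with
probability at most $2e^{-cC^2m}$. Take a union bound over pairs in the
symmetrized net. The estimates extend to all pairs because
$u\mapsto n^{-1/2}\sigma(Gu)$ and $u\mapsto n^{-1/2}Gu$ are bounded and
$C$-Lipschitz on the unit sphere. Finally,
$\norm{\Phi(Gu)-n^{-1/2}\sigma(Gu)}\le C|\norm{Gu}/\sqrt n-1|$.
\end{proof}

\subsection{Bounded Amplification}
Let $g$ have order at least $k\ge1$, and put $N_\star=\min\{d^k,m\}\ge d$. In this
subsection and in its deferred proofs, $H$ denotes a quantity of the form
$C(\kappa\log d)^C$ whose constant may change from line to line. Only finitely many
such quantities occur, and we assume that each is at most $d^{1/100}$. The proof of
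Theorem~\ref{thm:lower} justifies this assumption.

Call a network \emph{$\kappa$-Gaussian} if there is a filtration $(\mathcal F_l)$
with $W_l=n^{-1/2}G_lC_l^{1/2}$ for all $l\le L+1$. Here $G_l$ is standard Gaussian,
$\mathcal F_l$-measurable and independent of $\mathcal F_{l-1}$. The matrix $C_l$ is
$\mathcal F_{l-1}$-measurable, and for some $\mathcal F_{l-1}$-measurable $Q_l$,
\begin{equation}\label{eq:cov}
\kappa^{-1}(I-Q_l)\preceq C_l\preceq I,\qquad0\preceq Q_l\preceq I,\qquad
\tr Q_l\le\sqrt d.
\end{equation}
The next two lemmas show that the last hidden layer of such a network represents
many irrelevant functions and very little of the target.

\begin{lemma}[Features stay spread out]\label{lem:spread}
There is an integer $N\ge N_\star/H$ such that a $\kappa$-Gaussian network has the
following property with probability at least $1-Ce^{-m}$. With probability at least
$3/4$ over $N$ independent inputs, the Gram matrix of $a_L(x_1),\dots,a_L(x_N)$ is
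at least $I/H$.
\end{lemma}

\begin{lemma}[Features miss the target]\label{lem:signal}
With probability at least $1-Ce^{-m}$, a $\kappa$-Gaussian network satisfies
$\norm{\E_x[y\,a_L(x)]}^2\le H/N_\star$.
\end{lemma}

The idea of Lemma~\ref{lem:spread} is that no single direction carries more than
$H/d$ of the variance of the features, so suppressing $\sqrt d$ directions removes
little of it. For Lemma~\ref{lem:signal}, each derivative in $z$ costs a factor
$d^{-1/2}$. Apart from a few exceptional neurons, $a_L$ is thus within $Hd^{-k/2}$
of a polynomial in $z$ of degree below $k$, and $g$ is orthogonal to it.

\begin{theorem}[Kernel barrier]\label{thm:lower}
Assume (A1)--(A2), and let $g$ have order at least $k\ge1$. There is a constant
$C_*=C_*(g,\sigma,L,k)$ such that every $B$-bit Gaussian ZO method with
amplification at most $\kappa$ and
\[
1\le B\le\frac{\min\{d^k,n^{1/3}\}}{(\kappa\log d)^{C_*}}
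\]
satisfies $\mathcal R(f)\ge0.99$ with probability at least $1-e^{-\sqrt d}$.
\end{theorem}
\begin{proof}
The hypothesis gives $\kappa\log d\le d^{k/C_*}$. Choosing $C_*$ last therefore
makes every $H$ at most $d^{1/100}$. Redefine $P_{t,l}$ as $I$ for all arguments at
which $\amp(P_{t,l})>\kappa$. This does not change the actual run.

\emph{Fixing the transcript.} Substitute a fixed string for $\tau$. Given $\omega$
and the Gaussian matrices of the lower layers, the rows of $W_l$ are then independent
with law $\mathcal N(0,\sum_tc_{t,l}^2P_{t,l})$. If this covariance is zero, then $f$
is constant and $\mathcal R(f)\ge1$, so we may ignore that case. Each $P=P_{t,l}$
satisfies $\kappa^{-1}(I-\Pi)\preceq P/\norm P\preceq I$ for a projector $\Pi$ of rank
at most $\sqrt d$. A convex combination of such matrices satisfies~\eqref{eq:cov}.
After rescaling each layer, the network is therefore $\kappa$-Gaussian. Rescaling
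does not change the correlation $|\E[fy]|/\norm f$, and $\mathcal R(f)\ge0.99$
whenever this correlation is at most $1/10$.

Condition on $\mathcal F_L$ and on the conclusions of Lemmas~\ref{lem:spread}
and~\ref{lem:signal}. Write $f=v\cdot a_L$ with $v\sim\mathcal N(0,C_{L+1})$.

\emph{The output is not small.} Draw $x_1,\dots,x_N$ independently of $v$, and let
$A$ have columns $a_L(x_i)$. At most $2\sqrt d\le N/2$ eigenvalues of $Q_{L+1}$
exceed $1/2$. On the event $A\T A\succeq I/H$, the matrix $A\T C_{L+1}A$ therefore has
at least $N/2$ eigenvalues above some $t_0=1/H$. On this event, comparison with
$t_0\chi^2_{\lceil N/2\rceil}$ gives
\[
\Pp_v\Big(\sum_if(x_i)^2\le Nt_0/4\Big)\le e^{-cN}.
\]
If $\norm f^2\le t_0/16$, then by Markov's inequality $\sum_if(x_i)^2\le Nt_0/4$ with
probability at least $3/4$ over the inputs. This inequality and the Gram event then
hold together with probability at least $1/2$. By Fubini's theorem,
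$\Pp_v(\norm f^2\le t_0/16)\le2e^{-cN}$.

\emph{The overlap is small.} The variable $\E[fy]=v\cdot\E[ya_L]$ is a centered
Gaussian with variance at most $H/N_\star$. Its absolute value exceeds $\sqrt{t_0}/40$
with probability at most $2e^{-N_\star/H}$.

Thus each fixed string gives $\mathcal R(f)<0.99$ with probability at most
$Ce^{-N_\star/H}$. The actual output is the network of one of the $2^B$ strings. For
large $C_*$, the union bound is at most $Ce^{-N_\star/(2H)}\le e^{-\sqrt d}$.
\end{proof}

\subsection{Feature Learning with the PAMS Preconditioner}
We now take $L=2$ and add an assumption on the target, which Lemma~\ref{lem:spike}
verifies in two cases.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*,start=3]
\item \textbf{Visible directions.} The integer $q\ge1$ satisfies $\Gamma_q\succ0$.
\end{enumerate}
Put $\Gamma=\Gamma_q/(2\E Y)$ and $T_1=\lceil d\log^{C_1}d\rceil$, where $C_1$ is a
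sufficiently large constant. Three lemmas follow the spike from the first-layer
weights to the second-layer features.

\begin{lemma}[The noise records the spike]\label{lem:phase1}
With probability $1-o(1)$, after Phase I there is a matrix $M$ with $\tr M=1$ and
$dM=I+\Theta\Gamma\Theta\T+o(1)$ such that, for all nonzero $x,x'$,
\[
\big|\K_1(x,x')-\varphi(\cos_M(x,x'))\big|\le\delta,\qquad
\cos_M(x,x'):=\nrm(M^{1/2}x)\cdot\nrm(M^{1/2}x').
\]
\end{lemma}

The loss differences depend on the very matrices that they multiply. We handle this
by applying Lemma~\ref{lem:layer} uniformly over all coefficient vectors.

\begin{lemma}[The spike leads the activation spectrum]\label{lem:spectrum}
On the event of Lemma~\ref{lem:phase1}, for a scalar $\beta_0'=\beta_0+O(1/d)$,
\[
\K_1=\beta_0'+\frac{\beta_1}{d}\,x\T(I+\Theta\Gamma\Theta\T)x'+o(1/d)
\]
as operators. Consequently, with $r=s+1$, the eigenvalues $\lambda_r,\lambda_{r+1}$
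of $\K_1$ and their difference are all of order $1/d$. The projector onto the leading
$r$-dimensional eigenspace is within $o(1)$ of the projector onto
$\operatorname{span}\{1,z_1,\dots,z_s\}$.
\end{lemma}

At this point $z$ still carries only $O(1/d)$ of the variance of the features.
Whitening in Phase II raises its share to a constant.

\begin{lemma}[Whitening gives a dimension-free kernel]\label{lem:phase2}
Let $\beta_+=\varphi(1)-\beta_0$ and $\zeta(z)=(1,z)/\sqrt{1+\beta_++\norm z^2}$, and
put $\K_*(x,x')=\varphi(\zeta(z)\cdot\zeta(z'))$. With probability $1-o(1)$, after
Phase II we have $\norm{\K_2-\K_*}=o(1)$. The operator $\K_*$ is positive semidefinite,
and it is injective on square-integrable functions of $z$.
\end{lemma}

\begin{theorem}[Width-independent feature learning]\label{thm:upper}
Assume (A1)--(A3) and $L=2$. For every $\epsilon>0$ there are $T_3$ and $d_0$,
depending only on $g,\sigma,q,\epsilon$, such that the following holds for all
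$d\ge d_0$, $n\ge d^4$ and $\Theta$. Algorithm~\ref{alg} satisfies
$\mathcal R(f)\le\epsilon$ with probability at least $1-\epsilon$. It uses
$2(T_1+1+T_3)=O(d\log^{C_1}d)$ loss evaluations and $2T_1+T_3$ samples.
\end{theorem}
\begin{proof}
Condition on the event of Lemma~\ref{lem:phase2}, and first ignore rounding and
clipping. Let $\eta=T_3^{-2/3}$, and let $e_t=f_t-y$ be the error function after $t$
steps of Phase III. The perturbation defines a centered Gaussian process
$h_t=\Delta_ta_2$ with covariance $\K_2$. The loss is quadratic, so
\[
e_{t+1}=e_t-\eta\,e_t(x_t)h_t(x_t)\,h_t=(I-\eta\K_2)e_t+\eta Z_t,
\]
where $Z_t$ is a martingale difference. Since $\norm{a_2}\le C$, we have
$\E\norm{Z_t}^2\le C\E\norm{e_t}^2$, and $\norm{I-\eta\K_2}\le1$ for large $T_3$. Hence
$\E\norm{e_t}^2\le(1+C\eta^2)^t\le C$ for $t\le T_3$. Unrolling the recursion and using
the orthogonality of martingale differences gives
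\begin{equation}\label{eq:unroll}
\E\norm{e_{T_3}}^2\le\norm{(I-\eta\K_2)^{T_3}y}^2+\eta^2\sum_t\E\norm{Z_t}^2
\le\norm{(I-\eta\K_2)^{T_3}y}^2+CT_3^{-1/3}.
\end{equation}
For fixed $T_3$, the first term equals $\norm{(I-\eta\K_*)^{T_3}g}^2+o(1)$. This limit
does not depend on $d$ or $n$. It tends to zero as $T_3\to\infty$ by the spectral
theorem, because $\K_*$ is injective and $\eta T_3\to\infty$. Fix $T_3$ so that the
right side of~\eqref{eq:unroll} is at most $\epsilon^2/8$ for large $d$.

The difference $u_t$ between the rounded and exact runs satisfies $u_0=0$ and
$\E\norm{u_{t+1}}^2\le C(\E\norm{u_t}^2+d^{-12})$, so $\E\norm{u_{T_3}}^2=o(1)$. Every
loss value has bounded expectation, so clipping occurs with probability $O(T_3/d)$.
Markov's inequality completes the proof.
\end{proof}

The usual kernel argument, in the spirit of~\cite{mezo}, shows that the exponent $k$ in
Theorem~\ref{thm:lower} cannot be raised.

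\begin{proposition}[The exponent $k$ is sharp]\label{prop:sharp}
Assume (A1)--(A2), $L\ge2$, $\deg g=k$ and $n\ge d^{3k+1}$, and fix $\epsilon>0$. With
standard Gaussian hidden layers, isotropic ZO steps on the readout reach
$\mathcal R(f)\le\epsilon$ with probability at least $1-\epsilon$. They use $O(d^k)$
evaluations of the population loss, of $O(\log d)$ bits each.
\end{proposition}

\begin{corollary}[Separation]
Assume (A1)--(A2) and $L=2$, and let $g$ have pure degree $k\ge2$. Consider reaching
risk $1/2$ with probability $1/2$ from loss values of $O(\log d)$ bits.
Algorithm~\ref{alg} does so with $d\log^{O(1)}d$ evaluations. Every Gaussian ZO method
that does so within such a budget needs amplification $d^{\Omega(1)}$. If
$n\ge d^{3k+1}$ and population losses are allowed, the optimal number of evaluations
among Gaussian ZO methods with amplification $d^{o(1)}$ is $d^{k\pm o(1)}$.
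\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:upper} with Lemma~\ref{lem:spike}(i). The second is
Theorem~\ref{thm:lower}, since $N_\star\ge d^{4/3}$. The third combines
Theorem~\ref{thm:lower} with Proposition~\ref{prop:sharp}.
\end{proof}

\section{Conclusions}
For wide normalized networks on Gaussian multi-index targets, the perturbation geometry
determines the exponent of the query complexity. Output-isotropic perturbations with
subpolynomial amplification pay the kernel price at large width, and attenuating a few
dominant activation directions does not remove it. The same low-rank preconditioner
learns features from nearly linearly many evaluations when it is undamped, computed from
the current batch and applied layer by layer.

The results have limits. They do not treat pretrained weights. The lower bound does not
cover output-side anisotropy or exactly low-rank perturbations, and we do not claim that
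the exponents $1/3$ and $C_*$ are optimal. The upper bound resets each layer before
training it, and in Phase I the perturbation radius is large relative to the weights. It
also uses exact batch eigenpairs. Extending it to simultaneous training with the streaming
tracker of~\cite{pams} remains open.

\appendices
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:spread}}
Rescale $a_0$ to $\hat x$, and regard all features as functions on $S^{d-1}$. The
normalization may be singular at rare inputs, so we construct regularized features
$\tilde a_l$, starting from $\tilde a_0=\hat x$. They are $\mathcal F_l$-measurable and
satisfy
\begin{equation}\label{eq:ind}
\norm{\tilde a_l(x)}\le C,\qquad \tilde a_l\text{ is $H$-Lipschitz},\qquad
\Pp_x(\tilde a_l\ne a_l)\le l\,d^{-4k},\qquad \tr\Cov(\tilde a_l)\ge1/H.
\end{equation}
These properties hold for $l=0$. Assume them for $l-1$, and condition on
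$\mathcal F_{l-1}$.

\emph{Effect of the covariance.} Put $w=C_l^{1/2}\tilde a_{l-1}$, $\bar w=\E_xw$,
$e=\nrm(\bar w)$ and $\vartheta^2=\E_x\norm{w(x)}^2\le C$. By (T1),
$\norm{\Cov(\tilde a_{l-1})}\le H/d$. Hence~\eqref{eq:cov} gives
\[
\vartheta^2-\norm{\bar w}^2=\tr\big(C_l\Cov(\tilde a_{l-1})\big)
\ge\kappa^{-1}\big(\tr\Cov(\tilde a_{l-1})-\sqrt d\,H/d\big)\ge1/H.
\]
Call a pair $(x,x')$ \emph{typical} if $\norm{w(x)}^2$, $\norm{w(x')}^2$,
$w(x)\cdot w(x')$, $e\cdot w(x)$ and $e\cdot w(x')$ are within $Hd^{-1/2}$ of their means.
These means are $\vartheta^2$, $\vartheta^2$, $\norm{\bar w}^2$, $\norm{\bar w}$ and
$\norm{\bar w}$. By (T1), an independent pair is typical with probability at least
$1-d^{-4k}$. Let $u=\nrm(w)$ and $u_\perp=u-(e\cdot u)e$. A typical pair satisfies
$\norm{w(x)},\norm{w(x')}\ge\vartheta/2$ and
\begin{equation}\label{eq:typ}
1-u(x)\cdot u(x')\ge1/H,\qquad\norm{u_\perp(x)}^2\ge1/H,\qquad
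|u_\perp(x)\cdot u_\perp(x')|\le Hd^{-1/2}.
\end{equation}

\emph{Effect of the activation.} Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that is zero on
$[0,1/32]$ and one on $[1/16,\infty)$. Define
\[
\chi(t)=t^{-1/2}\chi_0(t/\vartheta^2),\qquad
\Psi(v)=n^{-1/2}\sigma\big(\sqrt n\,\chi(\norm v^2)\,v\big),\qquad
\tilde a_l=\Psi(W_l\tilde a_{l-1}).
\]
The function $\chi$ and its first $k$ derivatives are bounded by $H$. The map $\Psi$ is
bounded by $C$, is $H$-Lipschitz, and equals $\Phi$ where $\norm v\ge\vartheta/4$.

The set $\mathcal U=\{u(x):\norm{w(x)}\ge\vartheta/2\}$ is an $H$-Lipschitz image of a
subset of $S^{d-1}$. It has a $1/n$-net of size $(CHn)^d\le e^m$, because $d\le n^{1/4}$.
Apply Lemma~\ref{lem:layer} to $G_l$. Then $\norm{W_l}\le3$, so $\tilde a_l$ is
$H$-Lipschitz. Also $\tilde a_l(x)=\Phi(G_lu(x))$ whenever $\norm{w(x)}\ge\vartheta/2$,
which gives the third property in~\eqref{eq:ind}. For typical pairs,~\eqref{eq:phi}
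and~\eqref{eq:typ} give
\[
\norm{\tilde a_l(x)-\tilde a_l(x')}^2\ge2\beta_1\big(1-u(x)\cdot u(x')\big)-4\delta\ge1/H.
\]
The expectation of the left side over all pairs is $2\tr\Cov(\tilde a_l)$, so the induction
is complete. Let $\mathcal E$ be the intersection of the $L$ events of
Lemma~\ref{lem:layer}. Its probability is at least $1-Le^{-m}$.

\emph{The Gram matrix.} Work on $\mathcal E$ with $l=L$, and draw $N\le N_\star$ inputs.
With probability at least $3/4$, all pairs of distinct inputs are typical and
$\tilde a_L=a_L$ at every input. Fix $J\ge2k+2$ with $\beta_J>0$. The Gram matrix of the
$u(x_i)$ is that of the $u_\perp(x_i)$ plus a positive semidefinite matrix. The Schur
product theorem therefore gives
\[
\big[a_L(x_i)\cdot a_L(x_j)\big]_{ij}\succeq
\big[\varphi(u(x_i)\cdot u(x_j))\big]_{ij}-N\delta I\succeq
\beta_J\big[(u_\perp(x_i)\cdot u_\perp(x_j))^J\big]_{ij}-N\delta I.
\]
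By~\eqref{eq:typ}, the last bracket has diagonal entries at least $1/H$ and absolute
off-diagonal row sums at most $d^k\cdot Hd^{-J/2}\le H/d$. It is therefore at least $I/H$.
Finally, take $N=\lfloor N_\star/H_0\rfloor$, where $H_0$ is a sufficiently large quantity
of the form $H$. Then $N\delta\le C/H_0$ is less than half of the main term.\hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:signal}}
We keep $\mathcal E$ and $\tilde a_l$ from the previous proof, and put
$\epsilon_0=d^{-k/2}+1/m$. Write $x=x_\perp+\Theta z$, and fix $x_\perp$ with
$\norm{x_\perp}\ge\sqrt d/2$. Call $x_\perp$ \emph{regular at layer $l$} if there is a
vector-valued polynomial $p(z)=\sum_{|\gamma|<k}p_\gamma z^\gamma$ with
\[
\norm{p_\gamma}\le Hd^{-|\gamma|/2},\qquad
\sup_{\norm z\le\log d}\norm{\tilde a_l(x_\perp+\Theta z)-p(z)}\le H\epsilon_0.
\]
The derivatives of order $j$ of $z\mapsto\nrm(x_\perp+\Theta z)$ are $O(d^{-j/2})$. By
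Taylor's theorem, $x_\perp$ is regular at layer $0$.

Suppose it is regular at layer $l-1$, with an $\mathcal F_{l-1}$-measurable polynomial $p$.
Put $v(z)=W_lp(z)$ and
\[
X_j=\max_{\gamma:\,p_\gamma\ne0}\frac{n\,(W_lp_\gamma)_j^2}{\norm{p_\gamma}^2},
\qquad j=1,\dots,n.
\]
Given $\mathcal F_{l-1}$, the $X_j$ are independent. Each is a maximum of boundedly many
squared Gaussians of variance at most one. Call neuron $j$ \emph{exceptional} if
$X_j>\log^2d$. Then $\E\exp(\frac14X_j\mathbf 1\{X_j>\log^2d\})\le1+d^{-k}$. By the
exponential Markov inequality, except with probability $e^{-2m}$,
\begin{equation}\label{eq:exc}
\sum_{j\text{ exceptional}}X_j\le4(nd^{-k}+2m)\le8n\epsilon_0^2.
\end{equation}

Assume~\eqref{eq:exc} and $\norm{W_l}\le3$, and restrict to $\norm z\le\log d$. Consider
\[
F_j(z)=\sqrt n\,\Psi(v(z))_j=\sigma\big(\chi(\norm{v(z)}^2)\sqrt n\,v_j(z)\big).
\]
The derivatives of $v$ of order $i\ge0$ have norm at most $Hd^{-i/2}$. The same holds for
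$\sqrt n\,v_j$ if $j$ is not exceptional. For such $j$, the product and chain rules give
$|\partial^\gamma F_j|\le Hd^{-|\gamma|/2}$ for $|\gamma|\le k$. For exceptional $j$ we have
$F_j^2\le HX_j$.

Define the $j$th coordinate of a new polynomial $p^+$ to be $n^{-1/2}$ times the Taylor
polynomial of $F_j$ at $0$ of degree $k-1$, or zero if $j$ is exceptional. Its coefficients
obey the required bounds, and
\[
\norm{\Psi(v(z))-p^+(z)}^2\le Hd^{-k}+\frac Hn\sum_{j\text{ exceptional}}X_j\le H\epsilon_0^2.
\]
Since $\Psi$ is $H$-Lipschitz, also
$\norm{\tilde a_l(x_\perp+\Theta z)-\Psi(v(z))}\le H\epsilon_0$. Thus $x_\perp$ is regular at
layer $l$.

For each admissible $x_\perp$, the probability that $\mathcal E$ holds and $x_\perp$ is not
regular at layer $L$ is therefore at most $Le^{-2m}$. Apply Fubini's theorem and Markov's
inequality. With probability at least $1-2Le^{-m}$, the event $\mathcal E$ holds and the
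irregular or inadmissible $x_\perp$ have Gaussian measure at most $e^{-m}+e^{-cd}$.

For regular $x_\perp$ we have $\E_z[g(z)p(z)]=0$, because $g$ has order at least $k$. Hence
$\norm{\E_z[g\,\tilde a_L]}=\norm{\E_z[g\,(\tilde a_L-p)]}\le H\epsilon_0$. Here the region
$\norm z>\log d$ contributes at most $He^{-c\log^2d}$. The remaining $x_\perp$ contribute at
most $C(e^{-m}+e^{-cd})$. By~\eqref{eq:ind} and Cauchy--Schwarz, replacing $\tilde a_L$ by
$a_L$ costs at most $Cd^{-2k}$. The lemma follows from
$\epsilon_0^2\le4/N_\star$.\hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:phase1}}
Write $T=T_1$. All events below have probability $1-o(1)$. At step $t$ we have
$P_t=I+(d-1)\hat x_t\hat x_t\T$ and $\Delta_ta_0(x_t)=R_t\hat x_t=:g_t$. The vectors $g_t$ are
independent standard Gaussians in $\R^n$, and they are independent of the data. Put
\[
A(w)=\Phi(W_2\Phi(w)),\qquad\xi_t=v_0\cdot\big(A(g_t)-A(-g_t)\big),\qquad
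\pi_t=\xi_t^2\Big/\sum_{t'}\xi_{t'}^2.
\]
The $\xi_t$ are also independent of the data.

\emph{The weights $\pi_t$ are spread out.} Apply Lemma~\ref{lem:layer} to $[g_1,\dots,g_T]$
and the coordinate vectors. The vectors $\Phi(\pm g_t)$ have squared norms
$\varphi(1)+O(\delta)$, and their cosine is at most $1-c$ by~\eqref{eq:phi}. Apply the lemma
again to $W_2$ and these $2T$ directions. This gives $\norm{W_2}\le3\sqrt n$,
$\norm{W_2\Phi(\pm g_t)}\ge c\sqrt n$ and $c\le\norm{A(g_t)-A(-g_t)}\le C$.

Now use the randomness of $v_0$. We have $\norm{v_0}\le2\sqrt n$ and
$|v_0\cdot A(\pm g_t)|\le\log d$ for all $t$. The sum $S=\sum_t\xi_t^2$ is a nonnegative
Gaussian quadratic form with $\E S\ge cT$, so $\E e^{-\theta S}\le(1+2\theta\E S)^{-1/2}$ for
$\theta>0$. Taking $\theta=(\log d)/T$ gives $\Pp(S\le T/\log d)=o(1)$. Hence
$\max_t\pi_t\le4\log^3d/T$.

\emph{The loss differences.} We may assume that $|y_t|\le\log^Cd$ and $\norm{R_t}\le3\sqrt n$
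for all $t$. We show by induction that
\begin{equation}\label{eq:D}
D_t=-d^{-3}\big(y_t^{2q-1}\xi_t+O(d^{-2})\big).
\end{equation}
If this holds before step $t$, then the earlier differences are at most one in absolute value,
and $\norm{W_1a_0(x_t)}\le3\sqrt n\,T/n^2$. The directions of $W_1a_0(x_t)\pm g_t/2$ are thus
within $CT/n^2$ of those of $\pm g_t$. By the bounds on $W_2$, the second-layer activations are
within $CT/n^2$ of $A(\pm g_t)$. Since $T\le\sqrt n$, the two outputs are
$f_\pm=d^{-3}(v_0\cdot A(\pm g_t)+O(1/n))$. Expanding the loss at $f=0$ gives
\[
\ell^+-\ell^-=-y_t^{2q-1}(f_+-f_-)+O(d^{-6}\log^Cd).
\]
No value is clipped, and rounding adds $O(d^{-6})$. This proves~\eqref{eq:D}.

\emph{The accumulated covariance.} Let $M$ be $\sum_tD_t^2P_t$, normalized to unit trace.
By~\eqref{eq:D}, $\norm{P_t}=d$ and $S\ge T/\log d$, it is proportional to
$\sum_t\pi_tY_tP_t+o(1)$. Condition on the $\xi_t$, and truncate each $Y_t$ at $\log^Cd$. For
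large $C$ the truncation changes no term, and it changes the mean by $o(1)$. The truncated
summands have norm at most $d\log^{C'}d/T$, where $C'$ does not depend on $C_1$. For large
$C_1$, (T2) and Lemma~\ref{lem:spike} give
\[
\sum_t\pi_tY_tP_t=2\E[Y]\,I+\Theta\Gamma_q\Theta\T+o(1).
\]
Normalizing the trace yields $dM=I+\Theta\Gamma\Theta\T+o(1)$.

\emph{The kernel.} Condition only on the data. The matrix $G=[R_1,\dots,R_T]$ is standard
Gaussian with $Td\le n$ columns. For $c\in S^{T-1}$, put
$w(c,\hat x)=(c_tP_t^{1/2}\hat x)_{t\le T}\in\R^{Td}$. This vector has norm at least one and is
$C\sqrt d$-Lipschitz in $(c,\hat x)$. The set of its directions thus has a $1/n$-net of size
$(Cn\sqrt d)^{T+d}\le e^m$, and Lemma~\ref{lem:layer} holds for all $(c,\hat x)$ simultaneously.
Take $c=-\nrm((D_t)_t)$. Then $a_1(x)=\Phi(Gw(c,\hat x))$, and the cosine between $w(c,\hat x)$
and $w(c,\hat x')$ is $\cos_M(x,x')$.\hfill\qedsymbol

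\subsection{Proof of Lemma~\ref{lem:spectrum}}
All eigenvalues of $M$ are of order $1/d$. Put $u=x\T Mx'$ and $\nu(x)=x\T Mx$. The variable
$\nu$ has mean one and is at least $c\norm x^2/d$, so its inverse moments of any fixed order are
bounded for large $d$. By Gaussian moment bounds, each of $u$, $\cos_M$, $\nu^{-1/2}-1$ and
$\nu^{-1}-1$ is $O(d^{-1/2})$ in every fixed $L^j$. We expand $\varphi(\cos_M)$ term by term,
using that the $L^2$ norm of a kernel bounds its operator norm.

\emph{Linear term.} Define $S,S':\R^d\to L^2$ by $(Sw)(x)=w\T M^{1/2}x$ and
$S'w=\nu^{-1/2}Sw$. Then $\norm S=O(d^{-1/2})$, and $\norm{S-S'}=O(1/d)$ by H\"older's
inequality. The kernels $u$ and $\cos_M$ are those of $SS^*$ and $S'S'^*$. They differ by
$O(d^{-3/2})$ as operators.

\emph{Quadratic term.} The difference $\cos_M^2-u^2$ is $O(d^{-3/2})$ in $L^2$. With
$X=xx\T-I$,
\[
u^2=\tr M^2+\tr(XM^2)+\tr(X'M^2)+\tr(XMX'M).
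\]
For symmetric $A$ we have $\E\tr(XA)^2=2\norm A_F^2$. Thus the two middle terms have $L^2$ norm
$(2\tr M^4)^{1/2}=O(d^{-3/2})$. The last term is the kernel of the feature map
$M^{1/2}XM^{1/2}$, so its operator norm is at most $2\norm M^2=O(d^{-2})$.

\emph{Remaining terms.} These are bounded by $\varphi(1)|\cos_M|^3$, which is $O(d^{-3/2})$ in
$L^2$. Also $\delta=O(d^{-4/3})$.

Altogether $\K_1=\beta_0+\beta_2\tr M^2+\beta_1u+o(1/d)$. The kernel $u$ acts as $M$ on linear
functions and vanishes on their orthogonal complement, which gives the stated expansion. The main
term has eigenvalue $\beta_0'$ on constants. It acts as $\beta_1(I+\Gamma)/d$ on
$\operatorname{span}\{z_i\}$, as $\beta_1/d$ on the other linear functions, and as zero
elsewhere. Since $\Gamma\succ0$, (T4) gives the remaining claims.\hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:phase2}}
Condition on the event of Lemma~\ref{lem:phase1}. Write $a=a_1$ and $r=s+1$. Let
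$\Sigma=\E aa\T$, and let $\widehat\Sigma$ be its estimate on the Phase II batch, with leading
eigenpairs $(U,\Lambda)$. The operators $\Sigma$ and $\K_1$ have the same nonzero eigenvalues,
and $w\mapsto w\cdot a$ maps their eigenspaces to each other. Apply (T3) to
$(\Sigma+I/d)^{-1/2}a$, whose squared norm is at most $Cd$. With $\theta=1/\log d$ and
probability $1-o(1)$,
\begin{equation}\label{eq:sand}
(1-\theta)(\Sigma+I/d)\preceq\widehat\Sigma+I/d\preceq(1+\theta)(\Sigma+I/d).
\end{equation}
In particular, $\Lambda\succeq cI/d$ and $\lambda_{r+1}(\widehat\Sigma)=O(1/d)$. We split the
preconditioned activation into two orthogonal parts:
\[
P^{1/2}a=U\psi+a_\perp,\qquad\psi=\Lambda^{-1/2}U\T a,\qquad a_\perp=(I-UU\T)a.
\]

\emph{The retained part.} By~\eqref{eq:sand}, the inverses of $\Sigma+I/d$ and
$\widehat\Sigma+I/d$ differ by $o(d)$. By Lemma~\ref{lem:spectrum}, the $r$ smallest eigenvalues
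of the first inverse are separated from the others by at least $cd$. Let $\Pi$ project onto the
leading $r$ eigenvectors of $\Sigma$. Applying (T4) to the negatives of the inverses gives
$\norm{(I-\Pi)U}=o(1)$. Therefore
\[
\E\norm{\Lambda^{-1/2}U\T(I-\Pi)a}^2\le Cd\cdot o(1)\cdot\lambda_{r+1}(\Sigma)=o(1).
\]
So every coordinate of $\psi$ is within $o(1)$ of the leading eigenspace of $\K_1$. Moreover,
\eqref{eq:sand} gives $\norm{\E\psi\psi\T-I_r}\le2\theta\norm{I+\Lambda^{-1}/d}=o(1)$. By
Lemma~\ref{lem:spectrum}, $\psi=O\,(1,z)+o(1)$ in $L^2$ for an $r\times r$ matrix $O$ with
$OO\T=I+o(1)$. Consequently, in $L^1$,
\[
\psi(x)\cdot\psi(x')=1+z\cdot z'+o(1),\qquad\norm{\psi(x)}^2=1+\norm z^2+o(1).
\]

\emph{The complement.} By~\eqref{eq:sand}, $\Sigma_\perp=\E a_\perp a_\perp\T$ has norm $O(1/d)$.
Its trace is at most $C$, so $\E(a_\perp(x)\cdot a_\perp(x'))^2=\tr\Sigma_\perp^2=O(1/d)$. Put
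$\bar a=\E a$. Lemma~\ref{lem:spectrum}, applied to constant and to mean-zero functions, gives
$\norm{\bar a}^2=\beta_0+O(1/d)$ and $\norm{\Cov(a)}=O(1/d)$. Also
$\norm{(I-UU\T)\bar a}^2\le\norm{\Sigma_\perp}$. Thus $\norm{U\T a}^2=\beta_0+o(1)$ in $L^1$.
Since $\norm{a(x)}^2=\varphi(1)+O(\delta)$, we obtain $\norm{a_\perp(x)}^2=\beta_++o(1)$ in $L^1$.

\emph{The second-layer kernel.} By these estimates, the cosine between $P^{1/2}a(x)$ and
$P^{1/2}a(x')$ differs from $\zeta(z)\cdot\zeta(z')$ by $o(1)$ in probability. Both are bounded, so
the same holds in $L^2$. Now $a_2=\Phi(\pm RP^{1/2}a)$, where $R$ is independent of $P$ and $a$. For
each pair $(x,x')$, Lemma~\ref{lem:layer} covers both signs. It shows that $\K_2(x,x')$ is within
$\delta$ of $\varphi$ of this cosine, except with probability $e^{-m}$. Integrating over the pair
and using Markov's inequality gives $\norm{\K_2-\K_*}=o(1)$ with probability $1-o(1)$.

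\emph{Injectivity.} For a square-integrable function $h$ of $z$,
\[
\langle h,\K_*h\rangle=\sum_j\beta_j\norm{\E[h\,\zeta^{\otimes j}]}_F^2\ge0.
\]
Suppose this vanishes. Then $h$ is orthogonal to all homogeneous polynomials of degree $j$ in
$\zeta$, for infinitely many $j$ of one parity. The map $\zeta$ is a homeomorphism from $\R^s$ onto
the half $\{\zeta_0>0\}$ of the ellipsoid $(1+\beta_+)\zeta_0^2+\zeta_1^2+\dots+\zeta_s^2=1$.
Multiplying by powers of this quadratic form shows that $h$ is orthogonal to every polynomial in
$\zeta$ of that parity. A compactly supported continuous function on the open half-ellipsoid extends
continuously to the whole ellipsoid with that parity. By the Weierstrass theorem, it is a uniform
limit of such polynomials. Hence $h=0$.\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:sharp}}
Put $\varphi_1=\varphi$, $\varphi_{l+1}=\varphi(\varphi_l/\varphi(1))$ and
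$\K_\infty=\varphi_L(\hat x\cdot\hat x')$. Applying Lemma~\ref{lem:layer} layer by layer to each pair
of inputs gives $\E\norm{\K_L-\K_\infty}^2=O(\delta^2)$. Since $n\ge d^{3k+1}$, we have
$\norm{\K_L-\K_\infty}=o(d^{-k})$ with probability $1-o(1)$.

For $L\ge2$, all Taylor coefficients of $\varphi_L$ are positive by (A1). The kernel
$(\hat x\cdot\hat x')^j$ has eigenvalue $j!/(d(d+2)\cdots(d+2j-2))$ on spherical harmonics of degree
$j$. Thus $\K_\infty\succeq cd^{-k}I$ on the invariant subspace of polynomials in $\hat x$ of degree
at most $k$. The target is within $o(1)$ of the element $g(\sqrt d\,\Theta\T\hat x)$ of this subspace.

Start the readout at zero, and run Phase III on it with the population loss and a small constant step
$\eta$. The error obeys $e_{t+1}=e_t-\eta\langle e_t,h_t\rangle h_t$, where $h_t$ is a centered
Gaussian process with covariance $\K_L$. Gaussian fourth moments give
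$\E[\langle e,h\rangle^2\norm h^2]\le C\langle e,\K_Le\rangle$. For $\eta\le1/C$, it follows that
\[
\E\norm{e_{t+1}}^2\le\E\norm{e_t}^2-\eta\E\langle e_t,\K_Le_t\rangle,
\qquad\text{so}\qquad\eta\sum_t\E\langle e_t,\K_Le_t\rangle\le1.
\]
Unrolling as in~\eqref{eq:unroll} gives $\E\norm{e_T}^2\le\norm{(I-\eta\K_L)^Ty}^2+C\eta$. For
$T=\lceil Ad^k\rceil$ with $A$ constant, replacing $\K_L$ by $\K_\infty$ changes the first term by
$o(1)$. Hence $\E\norm{e_T}^2\le e^{-c\eta A}+C\eta+o(1)$. Choose $\eta$ small and then $A$ large.

Finally, round the loss values to multiples of $d^{-k-1}$ and clip them at $d^{k+1}$. The update map
is linear and nonexpansive in mean square, so rounding changes $e_T$ by $O(Td^{-k-1})=o(1)$ in root
mean square. Clipping occurs with probability $O(Td^{-k-1})=o(1)$. Markov's inequality finishes the
proof.\hfill\qedsymbol

\end{document}
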